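# Tight Lower Bounds for Oblivious and Menu-Based Segmentation of Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A marketplace that cannot set prices can still raise its throughput (volume of trade) by hiding some buyers and sellers from each other. Banerjee, Gollapudi, Kollias and Munagala gave approximation algorithms for this problem, including one that is oblivious to the shapes of the supply and demand curves. They also asked about a variant in which agents choose among priced pools. We show that in both settings the best worst-case guarantee is attained by *open access*, the policy that hides nothing.

On every interaction graph, open access is within a factor 2 of the best visibility graph, and within 4/3 for concave curves. For general curves, no oblivious policy achieves a ratio below $2-O(1/\log n)$ on $n$ types, even with randomization. For concave curves, no oblivious policy beats 4/3 if it is deterministic or outputs disjoint pools. When the platform must open pools from a given menu of overlapping pools, we prove that for *every* class of continuous curves it is NP-hard to improve on the ratio of open access by any constant. The thresholds there are exactly 2 for general curves and 4/3 for concave curves.

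**Keywords:** market segmentation, directed discovery, oblivious algorithms, hardness of approximation

## 1. INTRODUCTION

Platforms for lodging, freelance work and retail often leave prices to their users and keep control of search. This control affects how much is traded. In a single market, eager buyers tend to absorb the cheapest supply. If they are shown only expensive sellers, the cheap supply remains available to buyers who would otherwise leave.

Banerjee et al. [4] turned this observation into an optimization problem. For throughput, they obtained a pseudo-polynomial 4 approximation for general curves, an oblivious 4 approximation for concave curves, and a 3.164 approximation for identical log-concave curves. They proved hardness within 16/15 for partitions into pools, and gave no lower bound specific to oblivious algorithms.

This work asks *how much of the gain from segmentation a platform can guarantee* under either of two restrictions suggested by their paper:

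i. *The platform is oblivious.* It knows who is compatible with whom and how many agents of each type arrive, but not their elasticities [4, Section 4.5.1].

ii. *Agents choose among pools.* The platform opens and prices pools such as categories or time slots, and each agent goes to the best open pool available to her [4, Section 6].

### 1.1 Our Model and Results

**Visibility graphs and menus:** Buyers and sellers belong to finitely many types, each with a continuous demand or supply curve on $[0,1]$. In the model of [4], the platform picks any subgraph of an interaction graph, and prices then clear. In the *menu* model, the input lists possibly overlapping pools, and the platform picks which to open. In either model, *open access* keeps everything visible. For a class $\mathcal C$ of curves, let $\rho(\mathcal C)$ be the worst-case approximation ratio of open access for throughput.

**Summary of our Results.**

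- (Section 4) We determine $\rho(\mathcal C)$ for every class that contains nearly inelastic curves. It is 2 for general or log-concave curves and 4/3 for concave curves. For identical log-concave curves with positive densities, it is 1.
- (Section 5.2) In the menu model, for every class $\mathcal C$, approximating throughput within any constant below $\rho(\mathcal C)$ is NP-hard. Posting prices does not help, since Walrasian prices already maximize throughput for a given set of open pools.
- (Section 5.3) In the model of [4], every randomized oblivious policy has ratio at least $2-O(1/\log n)$, even on the complete graph with uniform valuation distributions. On general graphs, beating 2 by a constant requires $\Omega(n)$ bits of information about the curves.
- (Section 5.4) For concave curves, the best ratio of a deterministic oblivious policy is exactly 4/3. The lower bound also holds for randomized policies that output disjoint pools.

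Two points delimit these results. First, open access is a visibility graph that [4] permits, but it need not be a partition into disjoint pools, which is what their algorithms output. Second, our NP-hardness is for the menu model, and does not replace their 16/15 bound for freely chosen disjoint pools.

The hardness proof turns any finite market in which hiding edges helps into a reduction with the same gap. The randomized lower bound rests on an identity, valid for every visibility graph, that relates throughput to the growth of welfare with market thickness. Welfare per agent is bounded, so on average over scales of thickness no graph gains much on open access.

### 1.2 Related Work

The closest work is [4]. Its Theorem 4.2 gives the factor 2 for a single pool on a complete graph, and its Theorem 4.13 gives the factor 1 there for identical log-concave curves. Section 4 extends both statements to all graphs.

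Computing competitive equilibria by duality is classical [16]. Birge et al. [5] use convex programming to study fees in a networked market like this one. Alijani et al. [1] let the platform set prices and route agents to facilities that must be sufficiently thick. D'Amico-Wong et al. [7] prove APX-hardness for a platform that adds links to maximize commissions on prices.

The form of our results is borrowed from selfish routing. Roughgarden showed that the price of anarchy is attained on very small networks [13], and that keeping every edge is an optimal approximation algorithm for network design [14]. Converting an arbitrary gap example into hardness is familiar from Raghavendra's work [11], although our reduction is elementary and needs only Label Cover [2, 12]. Our intermediate covering problem is related to red-blue set cover [6, 8], and its analysis uses standard list decoding. Section 5.3 uses Russo's differentiation formula [15], and its accounting resembles that of Myerson and Satterthwaite [10].

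## 2. MOTIVATING OUR PROBLEM

Fix a small $\eta>0$. Call the demand curve $1-p$ and the supply curve $p$ *linear*, and call

$$H^\eta(p)=\min\{1,(1-p)/\eta\},\qquad F^\eta(p)=\min\{1,p/\eta\}$$

*flat*. All four curves are concave. Consider one type of unit rate with each curve.

Suppose there are three time slots. Flat buyers and linear sellers can come in the morning. Linear buyers and flat sellers can come in the evening. Everyone can come at noon.

With all slots open, the market clears at price $1/2$ with throughput $3/2$. With noon closed, the morning price is close to 1, the evening price is close to 0, and throughput is at least $2(1-\eta)$. Closing a slot therefore gains a factor approaching 4/3.

To obtain this gain, the platform had to know which types are flat and find pools that keep them apart. Our lower bounds show that each of these tasks can be an obstacle to the whole gain.

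## 3. PROBLEM FORMULATION

Let $\mathcal D$ and $\mathcal S$ be the demand and supply types, and let $V=\mathcal D\cup\mathcal S$. A type $i\in\mathcal D$ has demand $q_i(p)=d_iH_i(p)$, and a type $j\in\mathcal S$ has supply $q_j(p)=s_jF_j(p)$. The rates $d_i,s_j$ are positive. On $[0,1]$, each $H_i$ is continuous and non-increasing from 1 to 0, and each $F_j$ is continuous and non-decreasing from 0 to 1.

A *class* $\mathcal C$ specifies non-empty sets of allowed shapes $H$ and $F$, with rates unrestricted. We identify a bipartite graph $G\subseteq\mathcal D\times\mathcal S$ with its edge set.

### 3.1 Equilibrium and Objectives

For a flow $f\ge0$ on $G$, let $f(v)$ be the flow at type $v$, and let $|f|=\sum_{ij}f_{ij}$.

**Definition 1.** *An* outcome *on $G$ consists of prices $p\in[0,1]^V$ and a flow $f$ on $G$ such that:*

1. *$p_i\le p_j$ for every $(i,j)\in G$, with equality if $f_{ij}>0$;*
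2. *$f(v)\le q_v(p_v)$ for every $v\in V$.*

*It is an* equilibrium *if $f(v)=q_v(p_v)$ for every $v$.*

The first condition says that buyers use their cheapest visible sellers and sellers use their best-paying visible buyers. Equilibria are those of [4, Section 4.4]. Outcomes also allow rationing. The following lemma is standard.

**Lemma 3.1.** *Every graph $G$ has an equilibrium. One can be computed in polynomial time if the curves are piecewise linear with rational data. An equilibrium of $G$ maximizes welfare over all outcomes on all subgraphs of $G$.*

*Proof.* Extend the curves by constants outside $[0,1]$. Subject to $p_i\le p_j$ for $(i,j)\in G$, minimize the convex differentiable function

$$\Phi(p)=\sum_{i\in\mathcal D}\int_{p_i}^1q_i(t)\,dt+\sum_{j\in\mathcal S}\int_0^{p_j}q_j(t)\,dt.$$

Clipping prices to $[0,1]$ preserves feasibility and does not increase $\Phi$, so there is a minimizer in $[0,1]^V$. With multipliers $f_{ij}$, the KKT conditions are exactly the equilibrium conditions.

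For piecewise linear curves, this is a convex quadratic program with one variable per piece, and is solvable in polynomial time [9]. A linear program then finds $f$.

The welfare of an equilibrium $(p,f)$ is the total surplus $\Phi(p)$. Any trade along $(i,j)\in G$ between a value $y$ and a cost $z$ yields $y-z\le(y-p_i)^++(p_j-z)^+$. Summing over trades bounds the welfare of any outcome by $\Phi(p)$. □

We use the next fact throughout.

**Lemma 3.2.** *If $(p,f)$ is an equilibrium and $(r,g)$ is an outcome on the same graph, then $|g|\le|f|$.*

*Proof.* Let

$$C=\{i\in\mathcal D:r_i>p_i\}\cup\{j\in\mathcal S:r_j\le p_j\}.$$

For $v\in C$, monotonicity gives $g(v)\le q_v(r_v)\le q_v(p_v)=f(v)$.

If $g_{ij}>0$ and $i\notin C$, then $r_j=r_i\le p_i\le p_j$, so $j\in C$. Thus every edge used by $g$ has at least one end in $C$.

If $f_{ij}>0$ and $i\in C$, then $r_j\ge r_i>p_i=p_j$, so $j\notin C$. Thus every edge used by $f$ has at most one end in $C$.

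Hence $|g|\le\sum_{v\in C}g(v)\le\sum_{v\in C}f(v)\le|f|$. □

All equilibria of $G$ therefore have the same *throughput* $\mathcal T(G)$. On a complete bipartite graph all trades share one price, so $\mathcal T$ equals $\max_p\min\{\sum_iq_i(p),\sum_jq_j(p)\}$, as in [4].

If the curves change from $q$ to $\tilde q$, we can keep the prices and trim the flow to obtain an outcome. Lemma 3.2 then gives

$$|\mathcal T_q(G)-\mathcal T_{\tilde q}(G)|\le\sum_v\|q_v-\tilde q_v\|_\infty.\tag{1}$$

**Definition 2.** *$\rho(\mathcal C)$ is the least $\rho\ge1$ such that $\mathcal T(G')\le\rho\,\mathcal T(G)$ for all markets with curves in $\mathcal C$ and all graphs $G'\subseteq G$.*

Open access is optimal for welfare by Lemma 3.1, so we study only throughput from here on.

### 3.2 Oblivious Policies and Menus

**Oblivious policies.** An oblivious policy sees the interaction graph $G$ and all rates, and outputs a possibly random subgraph. Its running time is unrestricted. It has ratio $c$ on $\mathcal C$ if its expected throughput is at least $\mathrm{OPT}/c$ for every choice of shapes from $\mathcal C$, where $\mathrm{OPT}=\max_{G'\subseteq G}\mathcal T(G')$. Our lower bounds compare against matchings, so they also hold when the benchmark is the best partition into pools.

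**Menus.** A menu $\mathcal M$ is a list of subsets of $V$, called pools. The platform opens a subfamily $\mathcal A\subseteq\mathcal M$. The graph $G(\mathcal A)$ joins each buyer and seller type that share an open pool, and the goal is to maximize $\mathcal T(G(\mathcal A))$. The menu of all compatible pairs recovers the visibility model of [4].

Suppose the platform may also post a price $\pi_P$ for each open pool $P$. Buyers go to a cheapest open pool containing their type, and sellers go to a best-paying one, with ties split arbitrarily. Each pool trades the smaller of its demand and supply.

**Lemma 3.3.** *For fixed $\mathcal A$, the largest throughput obtainable with posted prices is $\mathcal T(G(\mathcal A))$. It is attained by Walrasian prices, at which every pool clears.*

*Proof.* Given posted prices, assign each type its best available price. A buyer with no open pool gets price 1, and a seller with none gets price 0. The trades form an outcome on $G(\mathcal A)$, so Lemma 3.2 gives the upper bound.

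Conversely, take an equilibrium $(p,f)$. Let $\pi_P$ be the largest buyer price in $P$, or 0 if $P$ has no buyer. Then $p_i\le\pi_P\le p_j$ for all buyers $i$ and sellers $j$ in $P$. Route each positive flow $f_{ij}$ through an open pool containing both types. That pool has price $p_i=p_j$, so it is a best choice for both. A type with no flow has zero quantity at $p_v$, and hence at each of its pools. Thus every pool clears. □

With Lemma 3.1, this answers the question of [4] about computing Walrasian equilibria when each type is indifferent, apart from price, among the pools it can access. The remaining question is which pools to open.

## 4. THE RATIO OF OPEN ACCESS

### 4.1 General and Concave Curves

For a class $\mathcal C$, define the envelopes $a(p)=\inf_HH(p)$ and $b(p)=\inf_FF(p)$. We say that $\mathcal C$ *contains nearly inelastic curves* if, for every $\eta\in(0,1)$, it has shapes with $H(1-\eta)\ge1-\eta$ and $F(\eta)\ge1-\eta$.

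**Theorem 4.1.** *For every class $\mathcal C$,*

$$\rho(\mathcal C)\le\sup_{p\in[0,1]}\frac{2-a(p)-b(p)}{1-a(p)b(p)},$$

*where $0/0$ is read as 1. If $\mathcal C$ contains nearly inelastic curves, then equality holds, and is approached by markets with at most four types.*

*Proof.* **Upper bound.** Define the functions

$$\alpha=\frac{1-b}{1-ab},\qquad\beta=\frac{1-a}{1-ab},$$

with $(\alpha,\beta)=(1,0)$ where $a=b=1$. They satisfy

$$\alpha+b\beta=1=a\alpha+\beta,$$

and $\alpha+\beta$ is the fraction in the statement.

The expression for $\alpha$ is non-decreasing in $a$ and non-increasing in $b$, and the reverse holds for $\beta$. Hence $\alpha(p)$ is non-increasing and $\beta(p)$ is non-decreasing. This remains true if $a=b=1$ somewhere. In that case $(\alpha,\beta)$ is $(1,0)$ while $a=1$, and is $(0,1)$ afterwards.

Let $(p,f)$ be an equilibrium of $G$, and let $(r,g)$ be one of $G'\subseteq G$. For a buyer, put $k_i=1$ if $r_i\ge p_i$, and $k_i=a(p_i)$ otherwise. For a seller, put $k_j=1$ if $r_j\le p_j$, and $k_j=b(p_j)$ otherwise. Then $k_vg(v)\le f(v)$ for every $v$. This follows from monotonicity in the first case, and in the second from the fact that $g(v)$ is at most the rate of $v$.

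Consider an edge with $g_{ij}>0$, so that $r_i=r_j$ and $p_i\le p_j$. If $r_i\ge p_i$, then

$$\alpha(p_i)k_i+\beta(p_j)k_j\ge\alpha(p_j)+\beta(p_j)b(p_j)=1.$$

Otherwise $r_j<p_j$, and the left side is at least $\alpha(p_i)a(p_i)+\beta(p_i)=1$. Multiplying by $g_{ij}$ and summing gives

$$|g|\le\sum_i\alpha(p_i)f(i)+\sum_j\beta(p_j)f(j)=\sum_{ij}f_{ij}\,(\alpha+\beta)(p_i).$$

This proves the upper bound.

**Tightness.** Fix $p$ with $a(p)b(p)<1$. Choose shapes $H,F$ with $A=H(p)$ and $B=F(p)$ arbitrarily close to $a(p)$ and $b(p)$. Take two pairs of types, omitting a pair if its rate is zero:

- a nearly inelastic buyer and a seller with shape $F$, both of rate $1-A$;
- a buyer with shape $H$ and a nearly inelastic seller, both of rate $1-B$.

At price $p$, total demand and total supply are each at most $1-AB$. By monotonicity, the complete graph has throughput at most $1-AB$.

Now separate the pairs, and use prices $1-\eta$ and $\eta$ respectively. By continuity of $F$ and $H$, the volume tends to $2-A-B$ as $\eta\to0$. □

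**Corollary 4.2.** *We have $\rho=2$ for general curves, for log-concave densities, and for uniform distributions on subintervals of $[0,1]$. We have $\rho=4/3$ for concave curves.*

*Proof.* All these classes contain nearly inelastic curves. The first three have $a=b=0$ on $(0,1)$. Concave curves have $a(p)=1-p$ and $b(p)=p$, so the fraction is $1/(1-p+p^2)$, which is largest at $p=1/2$. □

### 4.2 Identical Curves

**Theorem 4.3.** *Suppose all buyers have shape $H$ and all sellers have shape $F$, with positive continuous densities on $(0,1)$. If $1/H$ and $1/F$ are convex on $(0,1)$, then $\rho=1$. In particular, this holds if these densities are log-concave.*

*Proof.* Put $\varphi=1/H$ and $\psi=1/F$. For $p\in(0,1)$, choose $\lambda(p),\mu(p)>0$ so that, at $p$,

$$\lambda\varphi'+\mu\psi'=0,\qquad\lambda\varphi+\mu\psi=1.$$

Convexity gives

$$\lambda(p)\varphi(r)+\mu(p)\psi(r)\ge1\qquad\text{for all }r\in(0,1).\tag{2}$$

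For $p<p'$, let $\Delta\lambda=\lambda(p')-\lambda(p)$ and $\Delta\mu=\mu(p')-\mu(p)$. Applying (2) in both directions gives

$$\Delta\lambda+\Delta\mu\,\frac{\psi(p')}{\varphi(p')}\le0\le\Delta\lambda+\Delta\mu\,\frac{\psi(p)}{\varphi(p)}.$$

Since $\psi/\varphi$ is strictly decreasing, $\mu$ is non-decreasing.

Discard the isolated types of $G$, and take an equilibrium $(p,f)$. No seller has price 1, since its positive supply would meet zero demand. Likewise, no buyer has price 0. The inequalities on edges then put all prices in $(0,1)$.

Let $(r,g)$ be an equilibrium of $G'\subseteq G$. Its trades also occur at prices in $(0,1)$. By (2) and the monotonicity of $\mu$,

$$|g|\le\sum_{g_{ij}>0}g_{ij}\big(\lambda(p_i)\varphi(r_i)+\mu(p_j)\psi(r_j)\big)\le\sum_i\lambda(p_i)d_i+\sum_j\mu(p_j)s_j.$$

Substituting $d_i=f(i)\varphi(p_i)$ and $s_j=f(j)\psi(p_j)$ shows that the right side equals $|f|$.

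Finally, log-concave densities have log-concave $H$ and $F$ [3], whose reciprocals are convex. □

## 5. LOWER BOUNDS

We first prove the computational lower bound for menus, and then the unconditional lower bounds for oblivious policies.

### 5.1 A Covering Problem

A Label Cover instance is a bipartite multigraph with edge set $E$, an alphabet $[R]$, and a map $\sigma_e:[R]\to[R]$ for each edge. A labeling satisfies $e=(u,w)$ if $\sigma_e$ sends the label of $u$ to the label of $w$.

We use the following theorem [2, 12]. For every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\gamma$ fraction of the edges. We may enlarge $R$ by duplicating left labels and adding unused right labels.

**Lemma 5.1.** *Fix $\delta\in(0,1/2)$. Given a finite set $X$ and subsets $Y(x,\ell)\subseteq X$ for $x\in X$ and $\ell\in[R]$, it is NP-hard to distinguish the following cases.*

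- *Yes: some $\ell:X\to[R]$ has $\big|\bigcup_{x\in X}Y(x,\ell(x))\big|\le\delta|X|$.*
- *No: every $A\subseteq X$ with $|A|\ge\delta|X|$ and every $\ell:A\to[R]$ have $\big|\bigcup_{x\in A}Y(x,\ell(x))\big|\ge(1-\delta)|X|$.*

*Proof.* Put $K=4\ln(1/\delta)/\delta$. Take Label Cover with $\gamma<\delta^3/(2K^2)$ and $R\ge1/\delta$. Let $t=\lfloor\delta R\rfloor$, so that $t\ge\delta R/2$.

Let $Z=E\times\{1,2\}\times[R]$. An element $(e,s,\ell)$ of $Z$ *names* the pair consisting of the $s$-th endpoint of $e$ and the label $\ell$. Set $X=E\times Z^t$, which has polynomial size. If $x$ has first coordinate $e=(u,w)$, let $Y(x,\ell)$ consist of all points having a $Z$-coordinate that names $(u,\ell)$ or $(w,\sigma_e(\ell))$.

Suppose a labeling satisfies every edge, and let $\ell(x)$ be the label of the left endpoint of the edge of $x$. Each point of the union has a coordinate that names a vertex together with its label. A uniform element of $Z$ does so with probability $1/R$. The union therefore has density at most $t/R\le\delta$.

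Now suppose that some $A$ and $\ell$ violate the No condition. For each $x\in A$ with edge $e=(u,w)$, put $\ell(x)$ in a set $\Lambda(u)$ and put $\sigma_e(\ell(x))$ in $\Lambda(w)$. Let $L$ be the average of $|\Lambda(u)|+|\Lambda(w)|$ over all edges.

A uniform element of $Z$ names a listed pair with probability $L/(2R)$. The complement of the union thus has density $(1-L/(2R))^t$, which exceeds $\delta$ by assumption. Hence

$$L<2R\ln(1/\delta)/t\le K.$$

At least a $\delta$ fraction of the edges occur in $A$, and each has a satisfying pair in its two sets. By Markov's inequality, at least a $\delta/2$ fraction of all edges occur in $A$ and also have $|\Lambda(u)|+|\Lambda(w)|\le2K/\delta$.

Label each vertex uniformly and independently from its set, or arbitrarily if the set is empty. Each of these edges is satisfied with probability at least $(\delta/K)^2$. Some labeling therefore satisfies a fraction at least $\delta^3/(2K^2)>\gamma$. □

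### 5.2 Endogenous Choice of Pools

**Theorem 5.2.** *Let $\mathcal C$ be any class of curves. In the menu model, opening every pool is a $\rho(\mathcal C)$ approximation to throughput. For every constant $c$ with $1\le c<\rho(\mathcal C)$, obtaining a $c$ approximation is NP-hard, with or without posted prices. The hard instances use a fixed finite set of shapes, and each pool contains one demand type.*

*Proof.* The guarantee follows from Definition 2. By Lemma 3.3, we may ignore posted prices. The hardness proof has three parts: the construction, and the analysis of the Yes and No cases.

**Construction.** Fix a market with curves in $\mathcal C$ and graphs $G'\subseteq G$ such that $\mathcal T(G')>c\,\mathcal T(G)$. By (1), we may assume its rates are rational. Let $m$ be their sum, and choose $\delta\in(0,1/2)$ so that

$$(1-\delta)\,\mathcal T(G')>c\,\big(\mathcal T(G)+\delta m\big).\tag{3}$$

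Take an instance from Lemma 5.1. For every $v\in V$ and $x\in X$, create a *copy* $(v,x)$ with curve $q_v/|X|$. For every $i\in\mathcal D$, $x\in X$ and $\ell\in[R]$, put the following pool on the menu:

$$P(i,x,\ell)=\{(i,x)\}\ \cup\ \{(j,x):(i,j)\in G'\}\ \cup\ \{(j,y):(i,j)\in G,\ y\in Y(x,\ell)\}.$$

A buyer who is shown its partners in $G'$ must thus also be shown some copies of its neighbors in $G$.

**The Yes case.** Open $P(i,x,\ell(x))$ for all $i$ and $x$, and let $Y^*=\bigcup_xY(x,\ell(x))$. Let $(p,f)$ be an equilibrium of $G'$.

Give price 1 to the seller copies indexed by $Y^*$, and give price $p_v$ to every other copy of each type $v$. For each $x\notin Y^*$, send flow $f_{ij}/|X|$ between $(i,x)$ and $(j,x)$. Every visible edge either is a copy of an edge of $G'$ or ends at a seller with price 1. So this is an outcome, and by Lemma 3.2 the throughput is at least $(1-\delta)\mathcal T(G')$.

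**The No case.** Open any subfamily, and let $(p,f)$ be an equilibrium of the resulting graph. We construct an outcome $(r,g)$ on $G$ with almost the same volume. Call $(i,x)$ *open* if at least one of its pools is open, and let $k=\lceil\delta|X|\rceil$.

For each buyer type $i$, we define $r_i$ and mark some copies:

- If fewer than $k$ copies are open, put $r_i=0$ and mark all open copies.
- Otherwise, let $r_i$ be the $k$-th largest price of an open copy, and mark the open copies with strictly larger prices.

In both cases fewer than $\delta|X|$ copies are marked.

For each seller type $j$, let $r_j=\max\{r_i:(i,j)\in G\}$, or 0 if $j$ is isolated. Mark the copies of $j$ with price below $r_j$. If $r_j=0$, none is marked. Otherwise, some neighbor $i$ has $k$ open copies with prices at least $r_j$. Choose one open pool for each of them. By the No condition, these pools together contain at least $(1-\delta)|X|$ copies of $j$, and all of those have price at least $r_j$. So at most $\delta|X|$ copies of $j$ are marked.

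Delete all flow at marked copies. This loses at most $\delta m$. If flow remains between $(i,x)$ and $(j,y)$, then $(i,j)\in G$, the copy $(i,x)$ is open, and

$$p_{(i,x)}\le r_i\le r_j\le p_{(j,y)}=p_{(i,x)}.$$

Equality holds throughout. Thus each copy of $v$ that still carries flow has price $r_v$, and carries at most $q_v(r_v)/|X|$.

Let $g_{ij}$ be the total remaining flow between copies of $i$ and copies of $j$. Then $(r,g)$ is an outcome on $G$, and Lemma 3.2 gives

$$|f|\le|g|+\delta m\le\mathcal T(G)+\delta m.$$

By (3), the output of a $c$ approximation in the Yes case exceeds this bound by a fixed positive margin. We can evaluate that output to within a third of the margin in polynomial time. To do so, replace the finitely many base curves by fixed rational piecewise linear approximations, and apply (1) and Lemma 3.1. This distinguishes the two cases. □

By Corollary 4.2, unless P = NP, the best polynomial-time constant ratio in the menu model is exactly 2 for general or log-concave curves, and exactly 4/3 for concave curves.

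### 5.3 Oblivious Policies for General Curves

We return to the model of [4], in which any edge can be hidden.

**Theorem 5.3.** *On the complete interaction graph $K_{n,n}$ with unit rates, every randomized oblivious policy has ratio at least $2-O(1/\log n)$. This holds even if each type's valuations are uniform on an interval.*

**The hard distribution.** Given a thickness $\theta\in(0,1]$, each type $v$ independently becomes *active* with probability $\theta$ and draws a uniform $z_v\in[0,1]$. Almost surely the $z_v$ are distinct.

An active type has valuations uniform on a closed interval $I_v$ centered at $(1+z_v)/3$. We take these intervals short enough to be disjoint and to lie in $(1/4,3/4)$. Inactive buyers have values uniform on $[0,1/4]$, and inactive sellers have costs uniform on $[3/4,1]$. Inactive types never trade.

Fix a visibility graph $G$. At *time* $t\in[0,1]$, call an active buyer *present* if $z_i>t$, and an active seller *present* if $z_j<t$. Let $\nu(t)$ be the size of a maximum matching of $G$ among the present types. Call an active type *pivotal* if $\nu$ jumps at $z_v$.

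The function $\nu$ starts and ends at 0. It rises by one at each pivotal seller and falls by one at each pivotal buyer. So there are equally many of each, and

$$\int_0^1\nu(t)\,dt=\sum_{\text{pivotal }i\in\mathcal D}z_i-\sum_{\text{pivotal }j\in\mathcal S}z_j.\tag{4}$$

**Lemma 5.4.** *$\mathcal T(G)$ equals the number of pivotal sellers.*

*Proof.* Let $(p,f)$ be an equilibrium. Let $M(\pi)$ be the maximum flow on $G$ with node capacities $q_v(\pi)$. We claim that

$$M(\pi)=\sum_{i\in\mathcal D:\,p_i\le\pi}q_i(\pi)+\sum_{j\in\mathcal S:\,p_j>\pi}q_j(\pi).\tag{5}$$

The types in these sums form a vertex cover $C$ of $G$, which gives the upper bound. Each edge used by $f$ has exactly one end in $C$. Moreover, $q_v(\pi)\le f(v)$ inside $C$ and $q_v(\pi)\ge f(v)$ outside it. Scaling the flow at each $v\in C$ down to $q_v(\pi)$ therefore gives a feasible flow attaining (5).

Let $j$ be an active seller with $I_j=[\pi_1,\pi_2]$. At both endpoints all capacities are 0 or 1. By integrality of bipartite matching, $M(\pi_2)-M(\pi_1)$ is the jump of $\nu$ at $z_j$.

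Put $B=\{v:\pi_1<p_v\le\pi_2\}$. All curves other than $q_j$ are constant on $I_j$, so (5) gives

$$M(\pi_2)-M(\pi_1)=\sum_{i\in B\cap\mathcal D}f(i)-\sum_{j'\in(B\cap\mathcal S)\setminus\{j\}}f(j')+\mathbf 1[p_j>\pi_2].$$

No flow leaves $B$, so the right side equals $\mathbf 1[j\in B]\,f(j)+\mathbf 1[p_j>\pi_2]$. This is $f(j)$, because $f(j)=1$ when $p_j>\pi_2$ and $f(j)=0$ when $p_j\le\pi_1$. Summing over active sellers proves the lemma. □

Define the normalized expected throughput and a normalized welfare term by

$$\tau(\theta)=\frac{\mathbb E_\theta[\mathcal T(G)]}{n\theta},\qquad w(\theta)=\frac1{n\theta}\,\mathbb E_\theta\!\int_0^1\nu(t)\,dt.$$

**Lemma 5.5.** *For every graph $G\subseteq K_{n,n}$, we have $0\le w\le1/4$ and*

$$\tau=2w+\theta\,\frac{dw}{d\theta}.$$

*Proof.* For a type $v$, let $h_v(t)$ be the probability that adding $v$ to the other types present at time $t$ increases the maximum matching. By independence, this is also the probability that $v$ is pivotal, given that it is active and $z_v=t$. Let $h_{\mathcal D}$ and $h_{\mathcal S}$ be the averages of $h_v$ over the two sides.

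Lemma 5.4 and (4) give

$$\tau=\int_0^1h_{\mathcal D}\,dt=\int_0^1h_{\mathcal S}\,dt,\qquad w=\int_0^1t\,(h_{\mathcal D}-h_{\mathcal S})\,dt.$$

We have $w\ge0$ by definition. Since $h_{\mathcal D}-h_{\mathcal S}$ has integral zero and absolute value at most one,

$$w=\int_0^1\big(t-\tfrac12\big)(h_{\mathcal D}-h_{\mathcal S})\,dt\le\int_0^1\big|t-\tfrac12\big|\,dt=\tfrac14.$$

At time $t$, types are present independently, with probability $\theta(1-t)$ for a buyer and $\theta t$ for a seller. The expectation of $\nu(t)$ is multilinear in these probabilities, and its partial derivative for type $v$ is $h_v(t)$. Therefore

$$\frac{d}{d\theta}(\theta w)=\int_0^1\big((1-t)h_{\mathcal D}+t\,h_{\mathcal S}\big)\,dt=\tau-w.$$

Rearranging gives the identity. □

*Proof of Theorem 5.3.* Draw $\theta$ from $[n^{-1/2},1]$ with density $\zeta\theta^{-2}$, where $\zeta$ is the normalizing constant. For every fixed graph $G$, Lemma 5.5 gives

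$$\mathbb E[\mathcal T(G)]=\zeta n\int_{n^{-1/2}}^1\frac{\tau}{\theta}\,d\theta\le\zeta n\int_{n^{-1/2}}^1\Big(\frac1{2\theta}+w'\Big)d\theta\le\zeta n\,\frac{\ln n+1}{4}.$$

We next bound the optimum from below. Divide $[0,1]$ into $L=\lceil n^{1/6}\rceil$ equal cells. Pair as many active buyers as possible in each cell with active sellers in the cell just below it. Each pair is a pool with throughput 1.

Given $\theta$, the two counts for such a pair of cells are independent and identically distributed. They have mean $n\theta/L$ and variance at most $n\theta/L$. Since $\min(x,y)=(x+y-|x-y|)/2$, their expected minimum is at least $n\theta/L-\sqrt{n\theta/L}$. Summing over the $L-1$ pairs of cells and using $n\theta\ge\sqrt n$ gives

$$\mathbb E_\theta[\mathrm{OPT}]\ge n\theta\Big(1-\frac1L-\sqrt{\frac L{n\theta}}\Big)\ge n\theta\,\big(1-O(n^{-1/6})\big).$$

Averaging over $\theta$ gives $\mathbb E[\mathrm{OPT}]\ge\tfrac12\zeta n\ln n\,(1-O(n^{-1/6}))$. Hence, for every $G$,

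$$\mathbb E[\mathcal T(G)]\le\big(\tfrac12+O(1/\log n)\big)\,\mathbb E[\mathrm{OPT}].\tag{6}$$

The output of an oblivious policy is independent of the curves, so (6) also holds for its expected throughput. □

A small amount of information about the curves does not remove this barrier. Say that a policy *uses $b$ bits* if, before choosing its graph, it receives an arbitrary $b$-bit function of the curves and its random seed. This covers adaptive experiments whose recorded results total $b$ bits.

**Corollary 5.6.** *For every $\varepsilon\in(0,1)$ there is a $\kappa>0$ with the following property. For infinitely many $n$, there is an interaction graph on $n$ types on which no policy using at most $\kappa n$ bits has ratio $2-\varepsilon$ for general curves.*

*Proof.* By (6), we can fix $k$ such that, under the hard distribution on $K_{k,k}$, every graph has expected throughput at most $U/(2-\varepsilon/2)$. Here $U>0$ is the expected optimum. Take $N$ disjoint copies with independent draws, so that $n=2kN$.

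For each random seed, the policy outputs one of at most $2^b$ fixed graphs. The throughput of each is a sum of $N$ independent variables in $[0,k]$. By Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables, the best of these graphs has expected throughput at most

$$\frac{NU}{2-\varepsilon/2}+k\sqrt{Nb}.$$

For $b\le\kappa n$ and small enough $\kappa$, this is below $NU/(2-\varepsilon)$. □

### 5.4 Oblivious Policies for Concave Curves

This is the setting of [4, Theorem 4.10]. We use unit rates and the flat and linear curves of Section 2, with $\eta<1/2$. A pool consisting of one flat type and one linear type has throughput at least $1-\eta$.

**Lemma 5.7.** *Suppose there are $n_1$ flat types and $n_2$ linear types, and $G$ contains a matching that pairs up all the flat types among themselves. Then $\mathcal T(G)\le n_1/2+n_2/4$.*

*Proof.* Take an equilibrium $(p,f)$. For $t\ge1/2$, let $A=\{v:p_v>t\}$. Demand equals supply within $A$.

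The partner of each flat buyer in $A$ also lies in $A$, and supplies a full unit. So the linear sellers in $A$ supply no more than the linear buyers in $A$ demand. Each of those sellers supplies more than $1/2$, and each of those buyers demands less than $1/2$. Hence $A$ has no more linear sellers than linear buyers. Integrating over $t\in[1/2,1]$ gives

$$\sum_{\text{linear }j\in\mathcal S}\big(p_j-\tfrac12\big)^+\le\sum_{\text{linear }i\in\mathcal D}\big(p_i-\tfrac12\big)^+.$$

Exchanging the two sides and using the sets $\{v:p_v<t\}$ for $t\le1/2$ gives

$$\sum_{\text{linear }i\in\mathcal D}\big(\tfrac12-p_i\big)^+\le\sum_{\text{linear }j\in\mathcal S}\big(\tfrac12-p_j\big)^+.$$

Adding the two inequalities yields

$$\sum_{\text{linear }j\in\mathcal S}p_j+\sum_{\text{linear }i\in\mathcal D}(1-p_i)\le\frac{n_2}2.$$

The left side is the total flow at linear types. The total flow at flat types is at most $n_1$, and $\sum_vf(v)=2\mathcal T(G)$. □

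**Theorem 5.8.** *For concave curves:*

1. *The best ratio of a deterministic oblivious policy is exactly 4/3. The lower bound holds on complete interaction graphs.*
2. *No randomized oblivious policy that outputs disjoint pools (complete bipartite subgraphs) has a constant ratio below 4/3 on all interaction graphs.*

*Proof.* (1) Open access attains 4/3 by Corollary 4.2. For the lower bound, let $n$ be even, and let $G$ be the policy's output on $K_{n,n}$.

If $G$ has a matching of size $n/2$, make its endpoints flat and all other types linear. Lemma 5.7 gives $\mathcal T(G)\le3n/4$. Otherwise, make any half of each side flat and the rest linear. Every flow is a fractional matching, so $\mathcal T(G)<n/2$.

In both cases, pairing flat types with linear types gives $\mathrm{OPT}\ge(1-\eta)n$. Let $\eta\to0$.

(2) Let the interaction graph be the hypercube $\{0,1\}^d$, with sides given by parity. Choose a coordinate and a bit uniformly at random. Make a type flat if it has that bit in that coordinate, and linear otherwise. The edges along the chosen coordinate give $\mathrm{OPT}\ge(1-\eta)2^d/2$.

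Two vertices of the hypercube have at most two common neighbors, so every pool $P$ is a star or a 4-cycle. A star with at least two leaves has throughput at most $1\le3|P|/8$.

An edge or a 4-cycle varies in at most two coordinates. With probability at least $1-2/d$, the chosen coordinate is not among them. The pool is then entirely flat or entirely linear with equal probability, and its throughput is at most $|P|/2$ or $|P|/4$ respectively. In every case its throughput is at most $|P|/2$.

Every fixed family of disjoint pools thus has expected throughput at most $\big(\tfrac38+\tfrac1{4d}\big)2^d$. Average over the policy's randomness, and let $d\to\infty$ and $\eta\to0$. □

## 6. CONCLUSION

Segmentation can double throughput, or raise it by a third when curves are concave. Under the restrictions on information or on available pools studied here, no constant part of this gain can be guaranteed in the worst case. Several questions remain:

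- *Randomization with concave curves:* Theorem 5.8 does not cover randomized policies that output general visibility graphs. Can they beat 4/3?
- *Oblivious disjoint pools:* On general graphs, our matching upper bound uses open access. What is the best oblivious ratio for concave curves when the output must be a partition into pools?
- *Structured menus:* Our reduction uses large pools with complex overlaps. Does the hardness persist when pools are time slots and each type is available during one interval?
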